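# The Price of Unbiased Client Sampling in Nonconvex Federated Learning: Tight Bounds for Every Adaptive Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased client sampling strategies in federated learning (FL) are usually called optimal when they minimize a variance term in a convergence upper bound. Whether they are optimal for the algorithm itself is a different question, because the server controls the sampling noise and can adapt it to the trajectory. We answer this question for nonconvex FL. For every pattern of client heterogeneity in which no cohort is exactly balanced, the best unbiased strategy needs $\Theta(L\Delta\chi^2/\epsilon^4)$ expected rounds to reach an $\epsilon$-stationary point, where $\chi^2$ is the smallest achievable update gap and $\epsilon$ is small. The lower bound allows correlated sampling, adaptive learning rates and complete knowledge of the objective. It already holds for two clients in three dimensions. We then determine the effect of relaxing unbiasedness. Suppose that $n$ of $m$ clients take $K$ local steps, with gradient diversity $\zeta$ and local variance $\sigma^2$, and that expected aggregation weights may have a small relative error $\beta$. The optimal number of rounds is
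$$\Theta\left(\frac{L\Delta}{\epsilon^2}\left[\frac{\sigma^2}{nK\epsilon^2}+\frac{\zeta^2}{n\epsilon\,(\epsilon+\beta\zeta/\sqrt m)}\right]\right).$$
With exact local gradients, any fixed $\beta>0$ therefore lowers the exponent from 4 to 3.

## 1 Introduction

In FL, a server trains a model with many clients but can hear from only a few of them in each round (McMahan et al., 2017). The selected cohort optimizes a surrogate of the global objective. The standard safeguard is unbiased sampling: given the past, the surrogate should equal the global objective in expectation.

Wang, Guo, Lin and Tang (2022) asked which unbiased strategy is best for nonconvex FL. They measured the error of the surrogate gradient by an *update gap*. They proposed FedSRC-D, later named DELTA, which samples clients according to gradient diversity and local variance, and stated a rate whose leading term is free of heterogeneity. As is usual for importance sampling (IS), their optimality claim concerns an upper bound.

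Minimizing such a bound need not give the fastest algorithm. Unbiasedness makes the accumulated sampling error a martingale, but a server that chooses the law of each increment can keep this martingale near zero most of the time. Section 5 gives an unbiased IS strategy that converges linearly on a class of strongly convex problems, although its variance does not vanish at the solution. Two questions thus remain. What is the best rate of any unbiased strategy on nonconvex problems? And how much is lost by insisting on unbiasedness?

### 1.1 Contributions

**From an optimal bound to an optimal strategy.** Our main tool is one smooth function that acts as a ratchet: it converts sampling error into lost progress, however the server distributes that error over time. It gives the following results.

- The minimal update gap determines the complexity of unbiased sampling, up to absolute constants, for each nondegenerate heterogeneity pattern (Theorem 4.2).
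- Sampling with probabilities proportional to $\sqrt{\zeta_i^2+\sigma_i^2/K}$ is minimax optimal among all unbiased strategies (Corollary 4.5). This confirms the form of the FedSRC-D probabilities. The heterogeneity-free rate, however, cannot hold (Remark 4.6).
- We find the tight trade-off between bias and round complexity (Corollary 4.8). It is attained by *ledger sampling*, which needs no gradient information to select or weight clients.

## 2 Related Work

**Client selection in FL.** Variance-minimizing IS (Zhao and Zhang, 2015) was brought to FL by Chen et al. (2020), among others. Fraboni et al. (2021) reduce the variance by clustering, and El Hanchi and Stephens (2021) approach the optimal IS variance without full gradients. These works give convergence upper bounds. Standard FedAvg bounds contain a sampling term that local steps do not reduce (Karimireddy et al., 2020).

**Lower bounds.** Drori and Shamir (2020) is the closest earlier work. They prove $\Omega(\epsilon^{-4})$ bounds for SGD, including a class of adaptive step sizes, with noise chosen by the adversary. Their nonconvex example uses a new dimension in each iteration. Here the server chooses the noise law and knows the function, and the dimension is fixed. The $\Omega(\epsilon^{-4})$ oracle bound of Arjevani et al. (2023) does not settle our question either, since variance reduction solves a fixed smooth finite sum in $O(\epsilon^{-2})$ steps (Fang et al., 2018).

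**Dependence across rounds.** Random reshuffling attains $O(\epsilon^{-3})$ (Mishchenko et al., 2020), and regularized participation removes heterogeneity from the leading term (Wang and Ji, 2022). Both are strongly biased given the past. Cha et al. (2023) prove constant-step lower bounds for shuffling in convex and Polyak–Łojasiewicz settings.

**Borrowed ideas.** Using a small bias to restore balance goes back to the biased coin design of Efron (1971). Our hard function is inspired by Brownian ratchets (Reimann, 2002). Localization of controlled martingales is studied by Gurel-Gurevich et al. (2014).

## 3 Preliminaries

**Notations.** The indices $i,t,k$ denote clients, rounds and local steps. The letters $c,C$ denote positive absolute constants. For numbers $\zeta_1,\dots,\zeta_m$, we write $\bar\zeta$, $\zeta_{\rm rms}$ and $\zeta_{\min}$ for their mean, root mean square and minimum.

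**Global objective formulation.** The objective is $f=\frac1m\sum_{i=1}^mF_i$. We study the hitting time
$$T_\epsilon=\min\{t:\|\nabla f(x_t)\|\le\epsilon\}.$$

**Algorithm description.** In round $t$, the server chooses a learning rate $\eta_t\ge0$ and a local rate $\gamma_t\in[0,1/(KL)]$. We write $\mathbb E_t$ for expectation given the past and these choices. The update of client $i$ is defined by
$$x^i_{t,0}=x_t,\qquad x^i_{t,k+1}=x^i_{t,k}-\gamma_tg^i_{t,k},\qquad \bar g^i_t=\frac1K\sum_{k=0}^{K-1}g^i_{t,k},$$
where $g^i_{t,k}$ is a stochastic gradient of $F_i$ at $x^i_{t,k}$. The server draws weights $w_t\in[0,\infty)^m$ with at most $n$ nonzero entries and sets
$$x_{t+1}=x_t-\eta_t\sum_iw_{t,i}\,\bar g^i_t.\tag{1}$$

A *strategy* is any rule for these choices. It may use the entire history and know all the functions. The weights may also depend on the current updates of all $m$ clients. We require $\eta_t$ to be bounded by some finite constant, which may depend on the problem and on $\epsilon$ and appears in no result.

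**Sampling bias.** For $\beta\in[0,1/2]$, a strategy is *$\beta$-biased* if, in every round,
$$\big|m\,\mathbb E_t[w_{t,i}\mid\text{all local gradients of round }t]-1\big|\le\beta\quad\text{for all }i.$$
It is *unbiased* if $\beta=0$. IS makes $n$ independent draws from a distribution $p$ and gives weight $1/(nmp_i)$ to each draw of client $i$. IS, uniform sampling and clustered sampling are all unbiased.

**Update gap.** The sampling error and the update gap of round $t$ are
$$X_t=\sum_i\frac{w_{t,i}}K\sum_k\big(g^i_{t,k}-\nabla f(x^i_{t,k})\big),\qquad\chi_t^2=\mathbb E_t\|X_t\|^2.$$
At a stationary point, with exact gradients and $K=1$, this is the update gap of Wang et al. (2022).

## 4 Theoretical analysis

Section 4.2 gives the lower bounds and the optimal unbiased strategy. Section 4.3 gives the matching upper bound for biased strategies.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $F_i$ is $L$-smooth, and $f(x_0)-\inf f\le\Delta$.

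**Assumption 2 (Local variance).** Stochastic gradients use fresh independent samples. Those of client $i$ are unbiased, with variance at most $\sigma_i^2$.

**Assumption 3 (Gradient diversity).** $\|\nabla F_i(x)-\nabla f(x)\|\le\zeta_i$ for all $x$, where $\zeta_i>0$.

**Assumption 4 (Partial participation).** No $n$ clients account for more than half of $\sum_i\zeta_i^2$, or for more than half of $\sum_i\sigma_i^2$.

Assumption 4 implies $n\le m/2$. When all clients have the same bounds, the two conditions are equivalent.

### 4.2 Lower bounds for arbitrary adaptive strategies

A *pattern* is a list of vectors $a=(a_1,\dots,a_m)$ with sum zero. A problem *has pattern $a$* if its gradients are exact and, at every $x$, the vectors $\nabla F_i(x)-\nabla f(x)$ have the same inner products as the $a_i$.

**Definition 4.1 (Minimal update gap).** A *design* is a random $w\ge0$ with at most $n$ nonzero entries and $\mathbb Ew_i=1/m$. Let
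$$\chi(a)^2=\inf_{\text{designs}}\mathbb E\Big\|\sum_iw_ia_i\Big\|^2.$$
Let $v(a)$ be the smallest norm of a convex combination of at most $n$ of the $a_i$, and let $A=\max_i\|a_i\|$.

We have $v(a)\le\chi(a)\le A$. Also, $v(a)>0$ whenever any $n$ of the vectors are linearly independent.

**Theorem 4.2 (The update gap determines the complexity).** Let $v(a)>0$, $\epsilon\le c\,v(a)\chi(a)/A$ and $\epsilon^2\le cL\Delta$. There is a problem with pattern $a$, in dimension $\dim\operatorname{span}(a)+2$, that satisfies Assumption 1 and on which every unbiased strategy has
$$\mathbb ET_\epsilon\ge c\,\frac{L\Delta\,\chi(a)^2}{\epsilon^4}.$$
Conversely, one fixed design with a constant learning rate has $\mathbb ET_\epsilon\le16L\Delta\chi(a)^2/\epsilon^4$ on every problem with pattern $a$ that satisfies Assumption 1.

**Theorem 4.3 (Lower bound with bias and local variance).** Let $(\zeta_i,\sigma_i)$ satisfy Assumption 4, and put $b=\beta\zeta_{\rm rms}/\sqrt m$. Suppose that
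$$\epsilon+b\le c\,\zeta_{\min}/\sqrt n,\qquad\epsilon^2\le cL\Delta.\tag{2}$$
There is a problem satisfying Assumptions 1–3 on which every $\beta$-biased strategy has
$$\mathbb ET_\epsilon\ge c\,\frac{L\Delta}{\epsilon^2}\left[\frac{\bar\sigma^2}{nK\epsilon^2}+\frac{\bar\zeta^2}{n\epsilon(\epsilon+b)}\right].$$

**Theorem 4.4 (Lower bound in probability).** Let $T_*$ be the lower bound in Theorem 4.2 or 4.3. If the strategy also satisfies $\eta_t\chi_t^2\le Q$ in every round, then on the same problem
$$\mathbb P(T_\epsilon\le T_*)\le CQ/\Delta.$$

**Idea of the proofs.** The hard function has a progress coordinate $u$, a block $y$ that receives all sampling error, and a heat coordinate $z$. While $z$ is small, the gradient moves $u$ forward. The gradient pulls $y$ back toward zero only by pushing $z$ upward. Once $z$ is large, staggered walls prevent $u$ from advancing, and cooling down forces $u$ backward by a distance proportional to $z$. Because the walls occur at every scale, the server cannot hide its error in rare large jumps. In the hard problems the gradients are bounded and the clients differ only by linear terms. Appendices B and C give the details.

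#### 4.2.1 Optimal unbiased sampling

**Corollary 4.5 (Optimal sampling probability).** Let $s_i=\sqrt{\zeta_i^2+\sigma_i^2/K}$. Under Assumptions 1–4 and (2) with $\beta=0$, the minimax value of $\mathbb ET_\epsilon$ over all unbiased strategies is
$$\Theta\left(\frac{L\Delta\,\bar s^{\,2}}{n\epsilon^4}\right).$$
It is attained by IS with $p_i\propto s_i$, a constant learning rate and $\gamma_t=0$.

These probabilities have the FedSRC-D form $\sqrt{\alpha_1\zeta_i^2+\alpha_2\sigma_i^2}$, with $\alpha_2/\alpha_1=1/K$. Setting $\gamma_t=0$ uses the $K$ local gradients as a minibatch. In the worst case, clustering, adaptivity and local steps together gain at most a constant factor over this strategy.

**Remark 4.6 (Comparison with the rate stated for FedSRC-D).** Take $\sigma_i=0$, $\zeta_i=\zeta$ and $L\Delta\ge C\zeta^2/n$. In our hard problem all clients have equal diversity, so FedSRC-D samples uniformly and $\chi_t^2\le\zeta^2/n$. If $\eta_t\le1/L$, Theorem 4.4 gives, for each large $T$, a problem on which
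$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\ge c\,\zeta\sqrt{L\Delta/(nT)}\quad\text{for every }K.$$
For $K=T/n$, the learning rates of Wang et al. (2022) give $\eta_t=1/L$, and their equation (18) would give $O(1/T)$. That bound therefore fails as stated.

### 4.3 Convergence rate with a small bias

Ledger sampling records how much weight each client has received and slightly adjusts later weights to compensate.

**Algorithm 1 (Ledger sampling).** Give client $i$ a total of $r_i=\lceil\zeta_i/\bar\zeta+\sigma_i/\bar\sigma\rceil$ tickets, where $0/0=0$. There are $M\le3m$ tickets in all. Given an integer $N$, use $\gamma_t=0$ and $\eta_t=1/(2000LN)$.

Divide the rounds into windows whose lengths are independent and uniform on $\{N+1,\dots,2N\}$. At the start of each window, set the ledger entry $e_j$ of every ticket to zero. In each round:

1. Draw $n$ tickets uniformly with replacement. Let $c_j$ be the number of draws of ticket $j$.
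2. Let $d_j$ be $-e_j$ clipped to $[-\beta,\beta]$, and put $\omega_j=(M/n)(1+d_j)c_j$.
3. Apply (1) with $w_i=\frac1{mr_i}\sum_{j\text{ held by }i}\omega_j$.
4. Replace every $e_j$ by $e_j+\omega_j-1$.

Since $\mathbb E_t\omega_j=1+d_j$, the strategy is $\beta$-biased.

**Theorem 4.7 (Convergence of ledger sampling).** Under Assumptions 1–4, Algorithm 1 with
$$N=\left\lceil C\left(\frac{\bar\sigma^2}{nK\epsilon^2}+\frac{\bar\zeta^2}{n\epsilon(\epsilon+\beta\bar\zeta/\sqrt m)}\right)\right\rceil$$
satisfies $\mathbb ET_\epsilon\le16000\,NL\Delta/\epsilon^2$.

Under (2) the expression in parentheses is at least one, so Theorems 4.3 and 4.7 combine as follows.

**Corollary 4.8 (The price of unbiasedness).** Under Assumptions 1–4 and (2), with $\zeta_{\rm rms}=O(\bar\zeta)$, the minimax value of $\mathbb ET_\epsilon$ over $\beta$-biased strategies is
$$\Theta\left(\frac{L\Delta}{\epsilon^2}\left[\frac{\bar\sigma^2}{nK\epsilon^2}+\frac{\bar\zeta^2}{n\epsilon(\epsilon+\beta\bar\zeta/\sqrt m)}\right]\right).$$

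## 5 Discussion on unbiased and biased sampling

**What does bias gain?** It divides the heterogeneity term by $1+\beta\bar\zeta/(\sqrt m\,\epsilon)$ and creates no error floor. It does not improve the local variance term. For $n=1$, exact gradients and constant $\beta$, we recover the term $L\Delta\sqrt m\,\zeta/\epsilon^3$ of random reshuffling. Corollary 4.8 thus gives the tight curve between independent sampling and reshuffling.

**Why does Theorem 4.4 need a condition?** An unbiased strategy can imitate a deterministic one-client schedule. It gives the scheduled client probability $1-q$, shares the rest among the others, and rescales $\eta_t$. It then follows the schedule for $T$ rounds with probability at least $1-Tq$. So no bound on quantiles of $T_\epsilon$ can separate all unbiased strategies from cyclic selection. The expected hitting time does, because it counts the cost of the rare failures.

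**Why nonconvexity matters.** When recovery from a large error is fast, variance does not determine the hitting time.

**Proposition 5.1.** Let $n=K=1$, let gradients be exact, and let Assumption 1 hold with $f$ being $\mu$-strongly convex. Suppose that for some $\alpha\in(0,1]$ and every $x$, some client $i$ satisfies
$$\langle\nabla F_i(x),\nabla f(x)\rangle\ge\alpha\|\nabla f(x)\|\max_j\|\nabla F_j(x)\|.$$
Put $\varrho=\alpha^2\mu/L$. There is an unbiased IS strategy, with all probabilities bounded below in terms of $m$ and $\varrho$ only, such that
$$\mathbb ET_\epsilon\le4+\frac4\varrho\log\frac{2L\Delta}{\epsilon^2}\qquad\text{whenever }\epsilon^2\le2L\Delta.$$

Under Assumption 3, such an $\alpha$ exists if zero is interior to the convex hull of the client gradients at the minimizer.

**Scope.** The lower bounds concern the iterates of (1) with nonnegative weights. They do not cover server momentum, control variates or averaged outputs. For $\beta>0$ and very unequal diversities, our upper and lower bounds can differ by the factor $\zeta_{\rm rms}/\bar\zeta$.

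## 6 Practical implementation for ledger sampling

The server stores at most $3m$ scalars, and clients store nothing. A ledger entry equals the ticket's accumulated $\omega_j$ minus the elapsed time in the window, so only the drawn tickets need updating. When all clients have equal bounds, the method is uniform sampling with weights changed by a factor in $[1-\beta,1+\beta]$. Our results are theoretical, and we have not optimized the constants.

## A Techniques

**Lemma A.1 (Descent).** Suppose each step of a process decreases $f$ by at least $s>0$ in conditional expectation whenever it starts at a point with $\|\nabla f\|>\epsilon$. Then the expected number of steps to an $\epsilon$-stationary point is at most $\Delta/s$.

In particular, let $G_t=\sum_iw_{t,i}\bar g_t^i$. If $\mathbb E_tG_t=\nabla f(x_t)$ and $\mathbb E_t\|G_t\|^2\le M_2\|\nabla f(x_t)\|^2$ for $t<T_\epsilon$, then $\eta_t=1/(LM_2)$ gives $\mathbb ET_\epsilon\le2L\Delta M_2/\epsilon^2$.

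*Proof.* Sum the decreases up to the minimum of the hitting time and a fixed horizon, and let the horizon grow. For the second claim, smoothness gives $s=\epsilon^2/(2LM_2)$. ∎

**Lemma A.2 (Local variance under IS).** Under Assumption 4, IS weights satisfy
$$\sum_i\sigma_i^2\,\mathbb Ew_i^2\le\sum_i\frac{\sigma_i^2}{nm^2p_i}+\frac{2\bar\sigma^2}n.$$

*Proof.* The binomial second moment gives $\mathbb Ew_i^2\le1/(nm^2p_i)+1/m^2$. With the $\sigma_i$ in decreasing order,
$$\sum_i\sigma_i^2\le2\sum_{i>n}\sigma_i^2\le2\sigma_n\sum_i\sigma_i\le2m^2\bar\sigma^2/n.\qquad∎$$

**Lemma A.3 (Dubins and Savage, 1965).** Let $\mathcal M_t$ be a martingale starting at zero, and let $V_t$ be the sum of the conditional variances of its first $t$ increments. For $p,q>0$,
$$\mathbb P(\mathcal M_t\ge p+qV_t\text{ for some }t)\le1/(1+pq).$$

## B The ratchet

All the lower bounds follow from one statement.

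**Theorem B.1.** There is an absolute constant $c_0>0$ with the following property. Let $E$ be a Euclidean space and let $\epsilon^2\le c_0L\Delta$. There is an $L$-smooth, $C\epsilon$-Lipschitz function $f(u,z,y)$ on $\mathbb R\times\mathbb R\times E$, with $f(0)-\inf f\le\Delta$, for which the following holds.

Let $x_0=0$ and $F_i=f+\langle a_i,y\rangle$, where the $a_i\in E$ sum to zero. Let the gradient noise of client $i$ consist of independent copies of a bounded symmetric random vector in $E$. Suppose a $\frac12$-biased strategy satisfies, in every round,
$$\|X_t\|\ge v\sum_iw_{t,i},\qquad\|\mathbb E_tX_t\|\le b,\qquad\mathbb E_t\min\{\|X_t\|^2,r\|X_t\|\}\ge\chi^2,\tag{3}$$
for numbers $v,r,\chi>0$ and $b\ge0$ with $\epsilon+b\le c_0\min\{v,\chi^2/r\}$. Then
$$\mathbb ET_\epsilon\ge T_*:=\frac{c_0L\Delta\chi^2}{\epsilon^3(\epsilon+b)}.$$
If also $\eta_t\chi_t^2\le Q$ in every round, then $\mathbb P(T_\epsilon\le T_*)\le CQ/\Delta$.

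### B.1 The function

Put $\delta=10^{-5}$ and $\theta=1/2500$. Fix the following smooth functions:

- a nondecreasing $\phi$ with $\phi=0$ on $(-\infty,1]$, $\phi=1$ on $[2,\infty)$ and $\phi'\le2$;
- its integral $\rho(s)=\int_{-\infty}^s\phi$, which satisfies $\rho(s)\ge(s-2)_+$;
- a 1-periodic sawtooth $\Xi$ with $|\Xi|\le1$ and $\Xi(s)=2s$ for $|s|\le\frac12-\delta$;
- $\psi(y)=\sqrt{1+\|y\|^2}$.

Define the absolute constants
$$U=14+\sup|\Xi'|,\qquad C_1=3U/\delta,\qquad C_2=2C_1+2,\qquad H=16C_2/\theta.$$

For $j\ge1$, let $\phi_j(z)=\phi(z/2^{j-1})-\phi(z/2^j)$. These functions are nonnegative and sum to $\phi(z)$, and $\phi_j$ vanishes outside $(2^{j-1},2^{j+1})$. For $D\ge2$, set
$$R(u,z)=\sum_{j\ge1}\phi_j(z)\,2^j\,\Xi(u/2^j),$$
$$f(u,z,y)=-u+\rho(u-D)+R(u,z)+8z+H\rho(\psi(y)-z).\tag{4}$$

We have $|R|\le2z_+$. On $[2^j,2^{j+1}]$ only the terms $j$ and $j+1$ occur, so $|\partial_zR|\le(2/2^j)(2^j+2^{j+1})=6$. The first and second derivatives of $R$ are likewise bounded uniformly in $j$.

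The first two terms of (4) sum to at least $-D-2$, and the last three sum to at least $-8$. Since $f(0)=0$, we get $f(0)-\inf f\le D+10$. Choose an absolute constant $\ell$ with $\|\nabla^2f\|\le\ell$ and $\|\nabla f\|\le\delta\ell$.

Write $h=H\phi(\psi(y)-z)\in[0,H]$ for the heating rate. Then
$$-\partial_uf=1-\phi(u-D)-\sum_j\phi_j(z)\Xi'(u/2^j),\qquad|\partial_uf|\le U,\tag{5}$$
$$h-14\le-\partial_zf\le h-2,\qquad\nabla_yf=h\,y/\psi(y).\tag{6}$$

**Lemma B.2.** If $\|\nabla f\|\le1/2$, then $u>D$, $z<1$ and $\psi(y)<3$.

*Proof.* By (6), $3/2\le h\le29/2<H$, so $1<\psi-z<2$. If $z\ge1$, then $\psi>2$ and $\|\nabla_yf\|\ge\frac32\cdot\frac{\sqrt3}2$, a contradiction. Hence $z<1$ and $\psi<3$. The sum in (5) then vanishes, which forces $\phi(u-D)\ge1/2$. ∎

**Scaling.** The function in Theorem B.1 is
$$x\mapsto\frac{4\epsilon^2\ell}L\,f\Big(\frac{Lx}{2\epsilon\ell}\Big),\qquad D=\frac{L\Delta}{4\ell\epsilon^2}-10.$$
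For small $c_0$, we have $D\ge L\Delta/(8\ell\epsilon^2)\ge2$. Passing to the variables of (4) divides gradients and $v,b,r,\chi$ by $2\epsilon$, and multiplies learning rates by $L/\ell$.

We use these scaled quantities for the rest of Appendix B. Thus $K\gamma_t\le1/\ell$, and $T=T_\epsilon$ is the first time that $\|\nabla f\|\le1/2$. With $\lambda=1/(2+2b)$, the hypothesis gives
$$\lambda\min\{v,\chi^2/r\}\ge1/(4c_0).\tag{7}$$

### B.2 One round

Fix a round starting at $(u,z,y)$. Drop the index $t$, and mark values after the round by a superscript $+$. Let $\bar h_i$ be the average of $h$ over the local points of client $i$, and put
$$\tau=\eta\sum_iw_i,\qquad Y=\eta X,\qquad\hat h=\eta\sum_iw_i\bar h_i.$$

Along a local run, $\nabla f$ contributes a displacement of norm at most $\delta$. In particular, the coordinates $(u,z)$ of every local point are within $\delta$ of those of the server. By (5) and (6),
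$$|u^+-u|\le U\tau,\qquad z^+\ge z+\hat h-14\tau,\qquad\|y^+-(y-Y)\|\le\hat h.$$
Put $\Gamma=\lambda\psi(y)+z$. Since $\lambda\le1/2$ and $\psi$ is 1-Lipschitz,
$$\Gamma^+\ge\lambda\psi(y-Y)+z+\hat h/2-14\tau.\tag{8}$$

**Lemma B.3 (Large errors cause heating).** If $\|y\|\ge3(z_++4)$, then $\mathbb E_t\hat h\ge\eta H/8$.

*Proof.* Fix a client $i$. Call $k\in\{0,\dots,K-1\}$ *near* if $\|y-k\gamma a_i\|<z_++4$. A near index satisfies $\frac23\|y\|<k\gamma\|a_i\|<\frac43\|y\|$. If $k_1$ is the first near index, all near indices therefore lie in $[k_1,2k_1)$. So at least half of the indices are not near.

Take an index $k$ that is not near. The accumulated noise is symmetric, so with probability at least $1/2$ adding it does not reduce the norm of $y-k\gamma a_i$. In that event the local point has $\psi-z\ge4-2\delta$, and thus $h=H$. Hence $\mathbb E_t\bar h_i\ge H/4$. Finally, the mean of $w_i$ given the local gradients is at least $1/(2m)$. ∎

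### B.3 Cooling loses progress

Divide the rounds into epochs. An epoch starting at $(u,z,y)$ has *anchor* $\bar u=u$.

- If $z<64$, the epoch is *cold*. It lasts one round and has scale $Z=0$.
- Otherwise it is *hot* and has scale $Z=z$. Its rounds are *short* if $\tau\le\delta Z/U$ and *long* otherwise. It ends after the first round that is long or has $z^+\notin(Z/16,2Z)$.

A short round changes $u$ by at most $\delta Z$ and decreases $z$ by at most $\delta Z$.

**Lemma B.4 (Ratchet).** In a hot epoch:

(a) over any run of consecutive short rounds, $u$ increases by at most $15\delta Z$;

(b) if the epoch ends with a short round and $z^+\le Z/16$, then $u^+\le\bar u-Z/300$.

*Proof.* All local points have $z$-coordinate in $(Z/17,3Z)\subset(2,\infty)$. At these points the $\phi_j$ sum to one, and only levels with $Z/34<2^j<6Z$ contribute.

For each such level $j$, call the odd multiples of $2^{j-1}$ its *walls*. Each wall belongs to one level, and distinct walls are more than $Z/68$ apart. The *zone* of a wall is the open interval of radius $7\delta Z$ around it. We have $\Xi'(u/2^j)=2$ unless $u$ is within $\delta2^j$ of a wall of level $j$. So (5) gives
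$$u^+\le u-\tau,\tag{9}$$
unless $u$ is in a zone of some level $j$ and $z\in I_j:=(2^{j-1}-\delta,2^{j+1}+\delta)$.

(a) Let the run start at $u_0$. Zones have length $14\delta Z$, and the gaps between them are longer than $\delta Z$. So there is $p\in[u_0,u_0+15\delta Z]$ such that $[p-\delta Z,p]$ meets no zone. A short round cannot jump over this interval, and by (9) it cannot move right from inside it. Hence $u$ never exceeds $p$.

(b) Suppose the claim fails. By (a), all values of $u$ in the epoch lie in an interval of length $Z/300+30\delta Z$. This interval meets at most one zone. The corresponding $I_j$ cannot meet both of the bands $[Z/16,Z/8]$ and $[15Z/16,Z]$. So there is a band in which (9) holds for every round of the epoch.

Consider the last time that $z$ is at or above the top of this band. The rounds after that one, until $z$ first reaches the bottom, all start inside the band. They lower $z$ by at least $Z/16-\delta Z$, so their total $\tau$ is at least $(Z/16-\delta Z)/14>Z/250$. Apply (9) to these rounds, and apply (a) before and after them. This gives
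$$u^+\le\bar u-Z/250+30\delta Z<\bar u-Z/300,$$
a contradiction. ∎

### B.4 The potential

Using the anchor and scale of the current epoch, define
$$P=-\bar u+\theta Z,\qquad\Lambda=\begin{cases}\Gamma&\text{in a cold epoch},\\ \max\{\Gamma,6Z\}&\text{in a hot epoch},\end{cases}\qquad\Phi=P+\theta\Lambda.$$

Every short round of a hot epoch satisfies
$$P^+-P\ge6\theta(Z-Z^+)_+.\tag{10}$$
If the epoch continues, both sides are zero. If it ends with $z^+\ge2Z$, Lemma B.4(a) gives $P^+-P\ge(\theta-15\delta)Z\ge0$. If it ends with $z^+\le Z/16$, Lemma B.4(b) gives $P^+-P\ge Z/300-\theta Z\ge6\theta Z$.

A long round has $Z<U\tau/\delta$ and $P^+-P\ge-(15\delta+\theta)Z-U\tau$. A cold round has $P^+-P\ge-U\tau$. Therefore every round satisfies
$$P^+-P\ge-2U\tau/\delta.\tag{11}$$

Call a round *idle* if its epoch is hot and $\Gamma<6Z$, and *active* otherwise. This is determined before the round.

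**Idle rounds have $\Phi^+\ge\Phi$.** For a short round, $\Lambda^+\ge6Z^+$. This also holds when the next epoch is cold, since then $Z^+=0$ and $\Gamma^+>z^+>0$. Now apply (10).

For a long round, we have $\lambda\|y\|<6Z$ and $\|Y\|\ge v\tau$. By (8),
$$\Lambda^+-\Lambda\ge\lambda v\tau-12Z-14\tau\ge(\lambda v-12U/\delta-14)\tau.$$
For small $c_0$, (7) shows that $\theta$ times this gain exceeds the loss in (11).

**Active rounds.** Here $\Lambda=\Gamma$ and $\Lambda^+\ge\Gamma^+$. By (8) and (11),
$$\Phi^+-\Phi\ge J:=\theta\lambda\big(\psi(y-Y)-\psi(y)\big)+\theta\hat h/2-C_1\tau.$$
Let $B=\psi(y-Y)-\psi(y)+\langle\nabla\psi(y),Y\rangle$, which is nonnegative by convexity. Since $\|\mathbb E_tY\|\le\eta b$, $\lambda b\le1$ and $\mathbb E_t\tau\le2\eta$,
$$\mathbb E_tJ\ge\theta\lambda\,\mathbb E_tB+\theta\,\mathbb E_t\hat h/2-(C_2-1)\eta.\tag{12}$$

*Case 1: $\|y\|\ge3(z_++4)$.* Lemma B.3 and the choice of $H$ give $\mathbb E_tJ\ge\eta$. This case includes every hot active round, because $\Gamma\ge6Z$ and $z<2Z$ imply $\|y\|\ge8Z-1\ge3(2Z+4)$.

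*Case 2: otherwise.* The epoch is cold, so $\|y\|<204$. Since $\nabla^2\psi\succeq\psi^{-3}I$, there is an absolute $c_1>0$ with $B\ge c_1\|Y\|^2$ for $\|Y\|\le1$. Convexity in $Y$ extends this to
$$B\ge c_1\min\{\|Y\|^2,\|Y\|\}.$$
Put $\eta_*=C_2/(\theta\lambda c_1\chi^2)$. For small $c_0$, (7) gives $r\eta_*\le1$. If $\eta\ge\eta_*$, then (3) yields
$$\mathbb E_tB\ge c_1\eta\,\mathbb E_t\min\{\eta_*\|X\|^2,\|X\|\}\ge c_1\eta\eta_*\chi^2,$$
and (12) gives $\mathbb E_tJ\ge\eta$. If $\eta<\eta_*$, then (12) gives $\mathbb E_tJ\ge\eta-C_2\eta_*$.

**Summary.** Set $J_t=\tilde\eta_t=0$ in idle rounds, and $\tilde\eta_t=\eta_t$ in active rounds. Let $\kappa=C_2\eta_*=C(1+b)/\chi^2$. In every round,
$$\Phi_{t+1}-\Phi_t\ge J_t,\qquad\mathbb E_tJ_t\ge\tilde\eta_t-\kappa,\qquad|J_t|\le C\tilde\eta_t\|X_t\|.\tag{13}$$
The last inequality uses $\hat h\le H\tau$ and $\tau\le\|Y\|/v\le\|Y\|$.

### B.5 Proof of Theorem B.1

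We have $\Phi_0\ge0$. If $T<\infty$, Lemma B.2 shows that a cold epoch starts at time $T$ and that $\Phi_T\le-D+1$. Hence
$$\sum_{t<T}J_t\le-D/2.\tag{14}$$

For the bound in expectation, we may assume $\mathbb ET<\infty$. The learning rates and the noise are bounded, and $\mathbb E_t\sum_iw_{t,i}\le2$. So $\mathbb E_t|J_t|$ is uniformly bounded, and $\mathbb E\sum_{t<T}|J_t|<\infty$. Fubini's theorem and (13) give $\mathbb E\sum_{t<T}J_t\ge-\kappa\,\mathbb ET$. Thus $\mathbb ET\ge D/(2\kappa)$.

For the bound in probability, the scaled hypothesis is $\eta_t\chi_t^2\le Q':=QL/(4\ell\epsilon^2)$. By (13), the martingale $\mathcal M_t=\sum_{s<t}(\mathbb E_sJ_s-J_s)$ has $V_t\le CQ'\sum_{s<t}\tilde\eta_s$. On the event $T\le D/(4\kappa)$, (13) and (14) give
$$\mathcal M_T\ge\sum_{t<T}\tilde\eta_t-\kappa T+\frac D2\ge\frac D4+\frac{V_T}{CQ'}.$$
By Lemma A.3, this event has probability at most $CQ'/D\le CQ/\Delta$.

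In the original units, $D/(4\kappa)\ge T_*$ for small $c_0$. This proves both claims. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 4.2

Write $v=v(a)$ and $\chi=\chi(a)$, and let $r=A\chi/v$. For any design $w$, put $X=\sum_iw_ia_i$ and $q=\mathbb E\min\{\|X\|^2,r\|X\|\}$. We claim that $q\ge\chi^2/3$.

Let $d_i=\mathbb E[w_i\mathbf 1_{\|X\|>r}]$ and $d=\sum_id_i$. Since $\|X\|\ge v\sum_iw_i$, we have $d\le q/(rv)=q/(A\chi)$.

Form a new design by tossing a fair coin. On heads, use $2w\mathbf 1_{\|X\|\le r}$. On tails, give weight $2d$ to one client drawn with probabilities $d_i/d$, or select nobody if $d=0$. Every mean weight is $1/m$, so
$$\chi^2\le2q+2d^2A^2\le2q+2q^2/\chi^2.$$
This proves the claim.

Every unbiased strategy therefore satisfies (3) with $b=0$ and with $\chi^2/3$ in place of $\chi^2$. Moreover, $(\chi^2/3)/r=v\chi/(3A)\le v$. Theorem B.1, with $E=\operatorname{span}(a)$ and no noise, gives the lower bound.

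For the upper bound, use $\gamma_t=0$ and a design with $\mathbb E\|X\|^2\le2\chi^2$. Before time $T_\epsilon$,
$$\|G_t\|\le\|X_t\|\big(\|\nabla f(x_t)\|/v+1\big)\le2\|X_t\|\,\|\nabla f(x_t)\|/\epsilon.$$
Apply Lemma A.1 with $M_2=8\chi^2/\epsilon^2$. ∎

### C.2 Proof of Theorems 4.3 and 4.4

We have $\min\{s^2,rs\}\ge rs^2/(r+s)$, and the right side is convex and increasing in $s\ge0$. By Jensen's inequality, $\mathbb E_t\|X_t\|\ge r$ implies the third condition of (3) with $\chi^2=r^2/2$.

We construct one problem for each term of the bound. The problem for the larger term proves the theorem.

**Gradient diversity.** Let $E=\mathbb R^m$, with standard basis $\mathbf e_i$, and use no noise. Let $\Pi$ be the orthogonal projection onto the complement of $(\zeta_1,\dots,\zeta_m)$, and set $a_i=\zeta_i\Pi\mathbf e_i$. These vectors sum to zero, and $\|a_i\|\le\zeta_i$.

If $w\ge0$ has at most $n$ nonzero entries, Cauchy–Schwarz and Assumption 4 give
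$$\|X\|^2=\sum_i\zeta_i^2w_i^2-\frac{(\sum_i\zeta_i^2w_i)^2}{\sum_i\zeta_i^2}\ge\frac12\sum_i\zeta_i^2w_i^2\ge\frac{(\sum_i\zeta_iw_i)^2}{2n}.$$
So we may take $v=\zeta_{\min}/\sqrt{2n}$ and $r=\bar\zeta/\sqrt{8n}$. Also,
$$\|\mathbb E_tX_t\|^2\le\sum_i\zeta_i^2(\mathbb E_tw_{t,i}-1/m)^2\le\beta^2\zeta_{\rm rms}^2/m=b^2.$$
Since $\chi^2/r=r/2\ge v/4$, condition (2) lets us apply Theorem B.1. It gives the diversity term.

**Local variance.** Use the same construction with every $\zeta_i$ replaced by $\zeta'=17\sqrt n\,\epsilon/c_0$. This is valid because $n\le m/2$, and it gives $v=\zeta'/\sqrt{2n}\ge12\epsilon/c_0$. Condition (2) implies $\beta\sqrt{n/m}\le c$. For small $c$, we therefore have $\zeta'\le\zeta_{\min}$, and the $a_i$ contribute at most $\beta\zeta'/\sqrt m\le\epsilon$ to $\|\mathbb E_tX_t\|$.

Add an orthogonal copy of $\mathbb R^{d'}$ for each client. Let the noise of client $i$ be $\sigma_i$ times a uniformly random signed basis vector of its own copy. The average $\bar\nu_i$ of $K$ samples has covariance $\sigma_i^2I/(Kd')$ on that copy. Testing against a unit vector gives
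$$\|\mathbb E_t[w_{t,i}\bar\nu_i]\|\le\frac{\beta\sigma_i}{m\sqrt{Kd'}}.$$
For large $d'$, it follows that $\|\mathbb E_tX_t\|\le2\epsilon$.

We have $\mathbb E\|\bar\nu_i\|^2=\sigma_i^2/K$ and $\mathbb E\|\bar\nu_i\|^4\le3\sigma_i^4/K^2$. Hölder's inequality then gives $\mathbb E\|\bar\nu_i\|\ge\sigma_i/\sqrt{3K}$. By orthogonality, $\|X_t\|$ is at least both $v\sum_iw_{t,i}$ and $\sum_iw_{t,i}\|\bar\nu_i\|/\sqrt n$. So we may take
$$r=\max\{v/2,\ \bar\sigma/\sqrt{12nK}\}.$$
Since $3\epsilon\le c_0v/4$, Theorem B.1 applies with bias bound $2\epsilon$. It gives the variance term.

Theorem 4.4 is the last assertion of Theorem B.1, applied to the problems of C.1 and C.2. ∎

### C.3 Proof of optimal sampling probability (Corollary 4.5)

The lower bound follows from Theorem 4.3 and $\bar s\le\bar\zeta+\bar\sigma/\sqrt K$.

For $p_i=s_i/(m\bar s)$ and $\gamma_t=0$, independence of the draws and Lemma A.2 give
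$$\chi_t^2\le\sum_i\frac{s_i^2}{nm^2p_i}+\frac{2\bar\sigma^2}{nK}\le\frac{3\bar s^{\,2}}n.$$
Using (2), we also have
$$\mathbb E\Big(\sum_iw_i\Big)^2\le1+\frac{\bar s}{n\zeta_{\min}}\le\frac{2\bar s^{\,2}}{n\epsilon^2}.$$
Since $G_t=(\sum_iw_{t,i})\nabla f(x_t)+X_t$, Lemma A.1 applies with $M_2=10\bar s^{\,2}/(n\epsilon^2)$. ∎

## D Proof of Theorem 4.7

Condition on the start $x$ of a window. Let $g=\nabla f(x)$, and suppose $\|g\|>\epsilon$. Count time from the start of the window. For the analysis, continue the recursion without resetting. The window length $N'$ is independent of this continued process.

**The ledger.** For one ticket, $e^+=(e+d)+\xi$, where
$$|e+d|=(|e|-\beta)_+,\qquad\xi=(1+d)\big((M/n)c_j-1\big).$$
The count $c_j$ is binomial with mean $n/M\le1$. Hence
$$\mathbb E_t\xi=0,\qquad\mathbb E_t\xi^2\le3M/n,\qquad\mathbb E_t|\xi|^3\le21(M/n)^2.$$
Let $V$ be the average of $\mathbb Ee_t^2$ over $0\le t\le2N$. The first two relations give $V\le6NM/n$.

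For a second bound, use
$$|s+\xi|^3\le|s|^3+3s|s|\xi+3|s|\xi^2+|\xi|^3,\qquad(|e|-\beta)_+^3\le|e|^3-\beta e^2+\beta^3.$$
Take $s=e+d$, take expectations and sum over $0\le t\le2N$. Since $e_0=0$,
$$\beta V\le9(M/n)\sqrt V+22(M/n)^2.$$
Together with $M\le3m$, these bounds give
$$V\le C\min\{Nm/n,\ m^2/(n\beta)^2\}.\tag{15}$$

**The accumulated error.** For a ticket $j$ held by client $i$, let $\alpha_j=(\nabla F_i(x)-g)/(mr_i)$. Then $\sum_j\alpha_j=0$ and $\|\alpha_j\|\le\bar\zeta/m$, and
$$\sum_{s<t}\sum_iw_{s,i}(\nabla F_i(x)-g)=\sum_j(e_{t,j}+t)\alpha_j=\sum_je_{t,j}\alpha_j.$$
The ledger entries are exchangeable. So the second moment of this vector is
$$(\mathbb Ee_{t,1}^2-\mathbb Ee_{t,1}e_{t,2})\sum_j\|\alpha_j\|^2\le6\,\mathbb Ee_{t,1}^2\,\bar\zeta^2/m.$$

The weighted gradient noise is a martingale. The weights are at most $3/2$ times the IS weights for $p_i=r_i/M\ge\sigma_i/(3m\bar\sigma)$. By Lemma A.2, its variance per round is at most $C\bar\sigma^2/(nK)$.

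Let $B_t$ be $\sum_je_{t,j}\alpha_j$ plus the weighted noise accumulated before round $t$. By (15) and the choice of $N$,
$$\frac1N\sum_{t=0}^{2N}\mathbb E\|B_t\|^2\le C\left(\frac{N\bar\sigma^2}{nK}+\min\Big\{\frac{N\bar\zeta^2}n,\frac{m\bar\zeta^2}{n^2\beta^2}\Big\}\right)\le\Big(\frac{N\epsilon}{10}\Big)^2.\tag{16}$$

**Descent over a window.** The total weight of a round is at most $9/2$, and its conditional mean is at least $1/2$. So the accumulated weight $W_t$ satisfies $W_t\le9N$ for $t\le2N$, and $\mathbb EW_{N'}\ge N/2$.

Let $S=\sum_{t<2N}\|x_t-x\|$. By smoothness, for $t\le2N$,
$$x_t-x=-\eta(W_tg+B_t+R_t),\qquad\|R_t\|\le\tfrac92LS.$$
Sum the norms over $t<2N$ and use $9\eta LN\le1/2$. This gives $S\le2\eta(18N^2\|g\|+\sum_{t<2N}\|B_t\|)$, and therefore
$$\|R_t\|\le0.081\,N\|g\|+\frac{0.0045}N\sum_{s<2N}\|B_s\|.$$
By (16) and the uniform choice of $N'$, the root mean square of $\|B_{N'}+R_{N'}\|$ is at most $N\|g\|/5$. Smoothness of $f$ now gives
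$$\mathbb Ef(x_{N'})-f(x)\le\eta N\|g\|^2\Big(-\frac12+\frac15+L\eta N\Big(81+\frac1{25}\Big)\Big)\le-\frac{\epsilon^2}{8000L}.$$
Apply Lemma A.1 to the sequence of windows, each of which has at most $2N$ rounds. ∎

## E Proof of Proposition 5.1

Choose $q\in(0,1/2]$ with $2q\log(1+m/q)\le\varrho/4$. At the current point, let $i$ be the client in the hypothesis, and put
$$G=\max_j\|\nabla F_j\|,\qquad\tau=\frac{\alpha\|\nabla f\|}{LG}\le\frac1L.$$
Use IS with $p_j=q/m$ for $j\ne i$, with $p_i=1-q+q/m$, and with $\eta_t=mp_i\tau$.

Let $f^*=\min f$. If client $i$ is drawn, its step size is $\tau$. Then $f$ decreases by at least $\alpha^2\|\nabla f\|^2/(2L)\ge\varrho(f-f^*)$.

If another client is drawn, the step has length at most $(m/q)\|\nabla f\|/L$. Since $\|\nabla f\|^2\le2L(f-f^*)$, the gap $f-f^*$ grows by at most the factor $(1+m/q)^2$.

Thus $\log((f(x_t)-f^*)/\Delta)$ is bounded above by a random walk with independent steps equal to $-\varrho$ or $2\log(1+m/q)$. The mean step is at most $-\varrho/4$. The iterate is $\epsilon$-stationary once the walk reaches $-\log(2L\Delta/\epsilon^2)$, and the overshoot is at most $\varrho$. Wald's identity gives the stated bound.

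It remains to check the sufficient condition given after the proposition. Near the minimizer, the convex hull of the client gradients contains a fixed ball around zero and $G$ is bounded, so the hypothesis holds there. Elsewhere, $\|\nabla f\|$ is bounded below, some client has $\langle\nabla F_i,\nabla f\rangle\ge\|\nabla f\|^2$, and $G\le\|\nabla f\|+\max_j\zeta_j$. So the hypothesis holds there as well. ∎
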